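\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newcommand{\PW}{\mathrm{PW}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{A Short Proof of Identifiability in\\ Unlimited Sampling Beyond Modulo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analog-to-digital converter records only a bounded range of amplitudes, so large inputs are clipped, compressed, or folded. Consider a nonlinearity that maps this range bijectively onto itself and sends all larger inputs to arbitrary values within it. Azar, Mulleti, and Eldar showed that noiseless uniform samples of its output identify every real, finite-energy, bandlimited input if and only if the sampling rate is strictly above the Nyquist rate. We give a simpler proof of this theorem, with one short paragraph for each direction. For sufficiency, we multiply the difference of two candidate signals by a product of slow sinusoids that vanishes at the out-of-range samples. The result is still bandlimited to half the sampling rate and all its samples are zero, so it vanishes by Parseval's identity. The aliasing formula, the identity theorem, and results on missing samples are not needed. For necessity, two multiples of one sinc pulse settle all rates up to and including the Nyquist rate.
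\end{abstract}

\section{Introduction}
An analog-to-digital converter (ADC) is limited both in how often it measures and in how large a value it can record. The Shannon--Nyquist theorem \cite{shannon} deals with the first limit, but it presumes that each sample is recorded faithfully. This fails when the input leaves the dynamic range of the ADC. The signal is then clipped, unless it is first compressed by a compander or folded by a modulo operator, as in unlimited sampling \cite{bkr}.

Azar, Mulleti, and Eldar \cite{ame} described these front ends by one operator, which is invertible on the dynamic range and arbitrary beyond it. Their main theorem states that finite-energy bandlimited signals are identifiable from samples of its output exactly when the sampling rate exceeds the Nyquist rate. Such a signal has only finitely many out-of-range samples. The main task is therefore to show that any amount of oversampling makes up for any finite number of unusable samples.

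Restoration of lost samples from oversampled data was studied by Marks \cite{marks}. Bhandari and Krahmer \cite{bk} established identifiability from modulo samples by discarding the large samples; see also \cite[Sec.~III]{bkr}. The proof in \cite{ame} follows their approach and works in the frequency domain. By the Riemann--Lebesgue lemma, the difference of two candidate signals has finitely many nonzero samples. Its discrete-time Fourier transform (DTFT) is thus a trigonometric polynomial. The aliasing formula shows that this polynomial vanishes on an interval, the identity theorem shows that it vanishes everywhere, and the sampling theorem completes the argument.

Other routes are available for the modulo operator. Romanov and Ordentlich \cite{ro} unfold the samples one at a time with a predictor built from Chebyshev polynomials, given bounds on the energy and the decay of the signal. Romero and Shafkulovska \cite{rs} obtain injectivity, also for nonuniform samples, from a stability theorem that rests on Beurling's sampling theory. Kvich and Eldar \cite{ke} give a brief proof for lattice modulo operators, in which uniqueness from the tail samples is quoted as a known result. Thus each of these proofs either develops or cites a separate result to compensate for the unusable samples.

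In this paper, we remove the need for such a result. We multiply by one sinusoid for each unusable sample, with the phase chosen to make that sample zero. Each factor widens the band by its own frequency, and this frequency can be as small as we like. The product can therefore be kept within half the sampling rate, while none of its samples is unknown. Ordinary Nyquist sampling then applies.

The ingredients have precedents. Discarding the large samples is the starting point of \cite{bk,ame}. Spending excess bandwidth on a multiplier is a classical way to accelerate sampling series \cite{ht,knab}. Closest to our argument is the work of Selva \cite{selva}, who multiplies a \emph{periodic} bandlimited signal by the erasure polynomial used in \cite{marvasti}, so that the product is known on the whole grid. There, the period fixes the frequency of each factor and so limits the number of erasures. Our contribution is to use this device on the real line, where the frequency is free, and to observe that it reduces the theorem of \cite{ame} to Parseval's identity. For necessity, we use the sinc pulse that appears at the Nyquist rate in \cite{ame} and \cite{rs}, and note that it handles all lower rates as well.

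Section~\ref{sec:problem} fixes the model and recalls the two textbook facts that we use. Section~\ref{sec:theory} states the theorem and compares the proofs. Section~\ref{sec:formula} records a recovery formula that follows from the argument, and Section~\ref{sec:conclusion} concludes. The proof itself is in the Appendix.

Throughout, signals are real valued, $|\mathcal{N}|$ is the size of a finite set $\mathcal{N}$, an empty product equals one, and $\sinc(x)=\sin(\pi x)/(\pi x)$ with $\sinc(0)=1$. We write $\PW_{\Omega}$ for the space of finite-energy signals bandlimited to $[-\Omega,\Omega]$, which is $L^2(\mathbb{R})\cap \mathrm{B}_{\Omega}$ in the notation of \cite{ame}. Its members are the continuous functions
\begin{equation}
u(t)=\frac{1}{2\pi}\int_{-\Omega}^{\Omega}U(\omega)e^{\mathrm{j}\omega t}\,\mathrm{d}\omega,
\qquad U\in L^2(-\Omega,\Omega).
\label{eq:pw}
\end{equation}

\section{Problem Statement}
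\label{sec:problem}

\subsection{Preliminaries}
Let $T_s>0$ be the sampling interval. The first fact that we need is \emph{Parseval's identity} for samples:
\begin{equation}
T_s\sum_{n\in\mathbb{Z}}|u(nT_s)|^2=\int_{\mathbb{R}}|u(t)|^2\,\mathrm{d}t,
\qquad u\in\PW_{\pi/T_s}.
\label{eq:parseval}
\end{equation}
Indeed, by \eqref{eq:pw}, the numbers $T_su(-nT_s)$ are the Fourier series coefficients of $U$ on $[-\pi/T_s,\pi/T_s]$, so both sides equal $\frac{1}{2\pi}\int|U|^2$.

The second fact is the \emph{modulation rule}: for $\epsilon>0$ and $\tau\in\mathbb{R}$,
\begin{equation}
u\in\PW_{\Omega}\ \Longrightarrow\ u(t)\sin\big(\epsilon(t-\tau)\big)\in\PW_{\Omega+\epsilon}.
\label{eq:modulation}
\end{equation}
This holds because the sinusoid is a linear combination of $e^{\pm\mathrm{j}\epsilon t}$, and these factors shift the spectrum by $\pm\epsilon$.

\subsection{Problem Formulation}
We work with the model of \cite[Sec.~II]{ame}. The ADC has dynamic range $[-\lambda,\lambda]$ with $\lambda>0$, and $g$ is a bijection of this interval onto itself. An operator $\mathcal{G}_\lambda$ turns an input $f\in\PW_{\omega_m}$, where $\omega_m>0$, into an output $f_\lambda=\mathcal{G}_\lambda f$ that satisfies
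\begin{align}
f_\lambda(t)&=g\big(f(t)\big) && \text{whenever } |f(t)|\le\lambda,
\label{eq:inrange}\\
|f_\lambda(t)|&\le\lambda && \text{for all } t.
\label{eq:bounded}
\end{align}
The bound \eqref{eq:bounded} expresses saturation of the ADC and is a standing assumption in \cite{ame}. Nothing else is assumed about the response where $|f(t)|>\lambda$. Continuity of $g$, which is assumed in \cite{ame}, will not be used.

We say that a signal $f\in\PW_{\omega_m}$ is \emph{identifiable} if no other member of $\PW_{\omega_m}$ produces the nonlinear samples $\{f_\lambda(nT_s)\}_{n\in\mathbb{Z}}$. The question is for which $T_s$ all signals are identifiable.

\section{Theoretical Guarantees}
\label{sec:theory}
The answer is the following result, which is \cite[Theorem~1]{ame}.

\begin{thm}[Azar, Mulleti, and Eldar]
\label{thm:main}
Let $\mathcal{G}_\lambda$ satisfy \eqref{eq:inrange} and \eqref{eq:bounded}, where $g$ is a bijection of $[-\lambda,\lambda]$ onto itself. Every $f\in\PW_{\omega_m}$ is identifiable from $\{f_\lambda(nT_s)\}_{n\in\mathbb{Z}}$ if and only if $T_s<\pi/\omega_m$.
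\end{thm}

\begin{proof}
Both directions are proved in full in the Appendix.
\end{proof}

The proof invokes only \eqref{eq:parseval} and \eqref{eq:modulation}. Neither contains the difficulty of the theorem: both hold at the Nyquist rate, where identifiability fails. Oversampling enters in one place, namely the choice of an $\epsilon>0$ with
\begin{equation}
\omega_m+\epsilon\,|\mathcal{N}|\le\pi/T_s,
\label{eq:budget}
\end{equation}
where $\mathcal{N}$ is the finite set of indices of the discarded samples.

\begin{table}[!t]
\caption{What Each Step of the Proof Relies On}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.27\columnwidth}>{\raggedright\arraybackslash}p{0.33\columnwidth}>{\raggedright\arraybackslash}p{0.24\columnwidth}}
\hline
Step & Proof in \cite{ame} & Present proof\\
\hline
Finitely many samples are large & Parseval, H\"older, Riemann--Lebesgue & Identity \eqref{eq:parseval}\\
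These samples can be discarded & DTFT, aliasing formula, identity theorem & Rule \eqref{eq:modulation} and the zeros of the sine\\
Zero samples give the zero signal & Sampling theorem & Identity \eqref{eq:parseval}\\
Failure at the Nyquist rate & Alter a sample, interpolate, check the energy & Two multiples of a sinc pulse\\
Failure below it & Separate aliasing argument & The same example\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the two proofs. The essential change is in the second row. One can trim the frequency-domain argument, for instance by counting roots instead of citing the identity theorem. Even then, one must pass to the DTFT, match it with the spectrum of the signal, and apply a theorem on the zeros of an unknown trigonometric polynomial. The present proof has no such stage. It also needs neither the predictor design and error estimates of \cite{ro} nor the density theorem used in \cite{rs}.

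The sufficient part uses \eqref{eq:inrange} only where $|f(t)|<\lambda$, and it needs only that $g$ is one-to-one. In particular, the convention adopted for the modulo operator at $\pm\lambda$ does not matter. The bound \eqref{eq:bounded} and the fact that $g$ is onto serve only the necessary part, where neither can be dropped. The operators $f\mapsto f$ and $f\mapsto\lambda\tanh f$ each violate just one of these two conditions, and both lose no information at the Nyquist rate.

\section{A Closed-Form Recovery Formula}
\label{sec:formula}
The same multiplier yields an explicit reconstruction, which is not needed for Theorem~\ref{thm:main}. Let $f\in\PW_{\omega_m}$ and $T_s<\pi/\omega_m$. Suppose, as the algorithm in \cite{ame} does, that we know a finite set $\mathcal{N}$ containing every $n$ with $|f(nT_s)|>\lambda$. For clipping, the indices of the saturated samples form such a set. Take $\epsilon>0$ as in \eqref{eq:budget} and let
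\[
w(t)=\prod_{k\in\mathcal{N}}\sin\big(\epsilon(t-kT_s)\big).
\]
Shannon's formula \cite{shannon} states that $u(t)=\sum_{n}u(nT_s)\sinc(t/T_s-n)$ for all $u\in\PW_{\pi/T_s}$ and $t\in\mathbb{R}$. By \eqref{eq:modulation}, it applies to $u=wf$, and the terms with $n\in\mathcal{N}$ vanish. Hence, wherever $w(t)\neq0$,
\begin{equation}
f(t)=\sum_{n\notin\mathcal{N}}g^{-1}\big(f_\lambda(nT_s)\big)\,\frac{w(nT_s)}{w(t)}\,\sinc\Big(\frac{t}{T_s}-n\Big).
\label{eq:formula}
\end{equation}
Continuity gives $f$ at the isolated zeros of $w$. This is a real-line counterpart of the periodic method in \cite{selva}. It concerns exact samples, and we make no claim about its behavior in noise.

\section{Conclusion}
\label{sec:conclusion}
We derived the identifiability theorem of Azar, Mulleti, and Eldar for finite-energy bandlimited signals from Parseval's identity and the modulation rule. Above the Nyquist rate, the spare bandwidth accommodates one slow sinusoid for each out-of-range sample, however many there are. At or below that rate, the signal class contains a pulse with a single nonzero sample, and the operator cannot distinguish all of its multiples.

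\appendix[Proof of Theorem~\ref{thm:main}]

\noindent\emph{Necessary Part:}
Let $T_s\ge\pi/\omega_m$. The pulse $s(t)=\sinc(t/T_s)$ lies in $\PW_{\pi/T_s}\subseteq\PW_{\omega_m}$, and its only nonzero sample is $s(0)=1$. Put $f=2\lambda s$. By \eqref{eq:bounded} and since $g$ is onto, $f_\lambda(0)=g(a)$ for some $a\in[-\lambda,\lambda]$. The signals $2\lambda s$ and $as$ are different, yet by \eqref{eq:inrange} both produce the nonlinear sample $g(a)$ at $n=0$ and $g(0)$ at every $n\ne0$.

\medskip
\noindent\emph{Sufficient Part:}
Let $T_s<\pi/\omega_m$, and let $f_1,f_2\in\PW_{\omega_m}$ have the same nonlinear samples. Their true samples are square summable by \eqref{eq:parseval}, so the set
\[
\mathcal{N}=\{n\in\mathbb{Z}:\ |f_1(nT_s)|\ge\lambda\ \text{ or }\ |f_2(nT_s)|\ge\lambda\}
\]
is finite. For $n\notin\mathcal{N}$, \eqref{eq:inrange} and the injectivity of $g$ give $f_1(nT_s)=f_2(nT_s)$. Choose $\epsilon>0$ with $\omega_m+\epsilon|\mathcal{N}|\le\pi/T_s$, and set
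\[
u(t)=\big(f_1(t)-f_2(t)\big)\prod_{k\in\mathcal{N}}\sin\big(\epsilon(t-kT_s)\big).
\]
By \eqref{eq:modulation}, $u\in\PW_{\pi/T_s}$. Every sample $u(nT_s)$ is zero, because the difference vanishes for $n\notin\mathcal{N}$ and the product vanishes for $n\in\mathcal{N}$. Hence $u=0$ by \eqref{eq:parseval}. The sines have only countably many zeros, so $f_1=f_2$ by continuity. \hfill$\square$

\end{document}
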